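# Sparse piecewise affine transformations of unilateral constraints to box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse constraints $By\le g$ whose rows have disjoint supports become box constraints after a sparse linear change of variables. We determine how far this extends if the change of variables may be nonlinear. Let $B$ have boundedly many non-zero entries in each row and column, in an arbitrary pattern, and let $By<0$ be solvable. We show that a sparse transformation to a box exists for every $g$ if and only if each constraint can be released by moving boundedly many unknowns without tightening any other constraint. The transformation can then be chosen piecewise affine with a sparse inverse. Under a uniform inf-sup condition, we also characterize when its Lipschitz constants can be bounded independently of the dimension. The results cover standard mortar constraints, for which a sparse linear transformation need not exist, but the transformed energy is only piecewise quadratic. For $B$ of full row rank, we show that the same release directions govern the accuracy of feasible relaxation on patches.

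*Keywords:* variational inequalities, contact problems, box constraints, piecewise affine maps, relaxation methods

## 1. Introduction

Discretized contact problems lead to the variational inequality: Find $x\in K$ such that
$$(y-x)^\top (Ax-L)\ge 0 \tag{1}$$
for all $y\in K$, where $A\in\mathbb R^{n\times n}$ is positive definite, $L\in\mathbb R^n$ and
$$K:=\{y\in\mathbb R^n\mid By\le g\} \tag{2}$$
with a sparse matrix $B\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$. Inequalities between vectors or matrices are understood entrywise. For symmetric $A$, the solution minimizes $E(y):=\frac12y^\top Ay-L^\top y$ over $K$.

Many solvers require $K$ to be a box. Extending a construction from [4], Banz, Milicic and Schröder [1] obtain a box by an explicit linear transformation whenever each column of $B$ has at most one non-zero entry. They call such constraints *generalized box constraints*. Linear transformations are also available for two-body contact with biorthogonal multipliers [12], and the related completion and factorization of banded matrices with banded inverses is studied in [2, 9]. For independent constraints, however, a sparse linear transformation can exist only if $B$ has a sparse right inverse. This already excludes the mass matrix of a standard mortar method. Nonlinear parametrizations of feasible sets are used in [5, 10]. They are not designed to be sparse: in the gauge map of [10], all unknowns are coupled through one scaling factor.

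This leads to the question of which constraints can be turned into box constraints by *any* sparse change of variables. We answer it in terms of vectors $v$ with boundedly many non-zero entries, one for each row $i$.

- If $By<0$ is solvable, a sparse transformation exists for every $g$ exactly when one can achieve $Bv\ge0$ and $(Bv)_i>0$ (Theorem 4). No mesh and no rank condition are needed. The proof maps $K$ onto a subsystem of generalized box constraints, so the class of [1] is a normal form for all these systems.
- If the rows are normalized and satisfy a uniform inf-sup condition, the transformation can be chosen uniformly bi-Lipschitz exactly when, in addition, $v$ can be chosen bounded with all non-zero entries of $Bv$ at least one (Theorem 6).
- If $B$ has full row rank, then a sparse diffeomorphism, or any sparse parametrization of two-sided constraints, requires $Bv=e_i$ (Theorem 7).

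The basic step of the construction is a shear by a maximum of affine functions. Such maxima are familiar from Fourier–Motzkin elimination [7], and triangular maps of this kind occur in Stanley's transfer map between poset polytopes [8]. We are not aware of an earlier characterization of sparse nonlinear transformations to a box. The transformed energy need not be convex, so the convergence theorem of [1] for projected SOR does not carry over. We determine instead what feasible local relaxation can achieve (Theorem 9).

The paper is organized as follows. Section 2 constructs the transformation, and Section 3 treats its stability and smoothness. Section 4 concerns relaxation solvers. Contact discretizations and a limiting example are discussed in Section 5. Two longer proofs are given in the appendices.

## 2. Piecewise Affine Transformation to Box Constraints

Let $Q=Q_1\times\dots\times Q_p$ be a product of non-empty sets. A map $\Phi$ from $Q$ to a real coordinate space is called *$s$-sparse* if each component of $\Phi$ depends on at most $s$ arguments and each argument enters at most $s$ components. A matrix is thus $s$-sparse if it has at most $s$ non-zero entries in each row and column. The composition of an $s$-sparse and an $s'$-sparse map is $ss'$-sparse, and their sum is $(s+s')$-sparse.

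Throughout, $B$ is $k$-sparse and its rows have Euclidean length one. The norm $\|\cdot\|$ is the Euclidean or spectral norm. A *box* is a product of $n$ factors, each of which is either $\mathbb R$ or a half-line $(-\infty,\hat g_j]$. A *release direction* for row $i$ is a vector $v\in\mathbb R^n$ with
$$Bv\ge0,\qquad (Bv)_i>0. \tag{3}$$
Moving along $-v$ opens constraint $i$ and tightens no other constraint.

The first lemma is a gluing argument of the kind used in symbolic dynamics.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be the image of a product set under an $s$-sparse map $\Phi$. For each row $i$ there is a set $S_i$ of at most $ks^2$ indices with the following property. For all $x,y\in X$ there is $x'\in X$ such that $(Bx')_i=(By)_i$ and $x'-x$ is supported in $S_i$.*

**Proof.** The function $(B\Phi)_i$ depends on a set $J$ of at most $ks$ arguments. Let $S_i$ index the components of $\Phi$ which these arguments enter. For $x=\Phi(\hat x)$ and $y=\Phi(\hat y)$, let $\hat x'$ agree with $\hat y$ on $J$ and with $\hat x$ elsewhere. Then $x':=\Phi(\hat x')$ has both properties. ∎

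For the converse we merge groups of constraints. A *grouping with $N$ levels* consists of a partition $G_1,\dots,G_p$ of the rows into non-empty sets, levels $\ell_j\in\{1,\dots,N\}$, and a matrix $V=(v_1,\dots,v_p)$ such that, for all $j$ and all $l\in G_j$,
$$(Bv_j)_l>0,\qquad (Bv_{j'})_l=0\quad\text{if } j'\ne j\text{ and }\ell_{j'}\le\ell_j. \tag{4}$$
Given representatives $i_j\in G_j$, let $B_*y\le g_*$ be the subsystem formed by the rows $i_1,\dots,i_p$, and let $K_*$ be its solution set.

**Lemma 2.** *Let a grouping with $N$ levels and a $\sigma$-sparse matrix $V$ be given. For any representatives, there are a matrix $W$ with $B_*W=I$ and a piecewise affine homeomorphism $\Psi$ of $\mathbb R^n$ with $\Psi(K)=K_*$. The maps $W$, $\Psi$ and $\Psi^{-1}$ are $c$-sparse and can be evaluated in $cn$ operations, where $c=c(k,\sigma,N)$.*

*If, moreover, $\|v_j\|\le M$ and $(Bv_j)_l\ge1$ for all $j$ and $l\in G_j$, then their Lipschitz constants are bounded in terms of $k,\sigma,N$ and $M$.*

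**Proof.** Let $D$ be the diagonal part of $B_*V$. By (4), its diagonal is positive and $B_*V=D(I-Z)$, where $Z_{jj'}\neq0$ only if $\ell_{j'}>\ell_j$. Hence $Z^N=0$, and
$$W:=V(I+Z+\dots+Z^{N-1})D^{-1} \tag{5}$$
satisfies $B_*W=I$. Its column $w_j$ equals $v_j/D_{jj}$ plus a combination of vectors $v_{j'}$ with $\ell_{j'}<\ell_j$. For $l\in G_j$ set $a_l:=(Bv_j)_l/D_{jj}>0$. Then $a_{i_j}=1$, and (4) gives
$$(Bw_{j'})_l=a_l\,\delta_{jj'}\qquad\text{for } l\in G_j,\ \ell_{j'}\le\ell_j. \tag{6}$$
We define
$$\varphi_j(x):=\max_{l\in G_j}\frac{(Bx-g)_l}{a_l}-(Bx-g)_{i_j},\qquad \Psi(x):=x+W\varphi(x). \tag{7}$$
Since $B_*W=I$,
$$(B_*\Psi(x)-g_*)_j=\max_{l\in G_j}\frac{(Bx-g)_l}{a_l}.$$
Therefore $x\in K$ if and only if $\Psi(x)\in K_*$.

The equation $\Psi(x)=y$ holds if and only if $x=y-Wt$ for a solution $t$ of
$$t=\varphi(y-Wt). \tag{8}$$
By (6), $\varphi_j$ is invariant under translations along $w_{j'}$ whenever $\ell_{j'}\le\ell_j$. Thus the $j$-th component on the right of (8) involves only those $t_{j'}$ with $\ell_{j'}>\ell_j$. It follows that (8) has exactly one solution, which is determined level by level from the top. This solution is reached after $N$ steps of
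$$t^{(0)}:=0,\qquad t^{(\nu+1)}:=\varphi(y-Wt^{(\nu)}).$$
Hence $\Psi$ is bijective, and $\Psi^{-1}(y)=y-Wt^{(N)}$ is continuous and piecewise affine.

Each group has at most $k\sigma$ rows, so the sparsity of $\varphi$ is bounded in terms of $k$ and $\sigma$. All maps above arise from $B$, $V$, $D^{-1}$ and $\varphi$ by a number of sums and compositions which depends only on $N$. As $p\le m\le kn$, the bounds on sparsity and cost follow.

Under the additional assumptions, $D_{jj}\ge1$ and $a_l\ge1/M$. Consequently, $\varphi$ has Lipschitz constant at most $(M+1)\|B\|$. Together with $\|B\|\le\sqrt k$ and $\|V\|\le\sqrt\sigma M$, the same formulas give the Lipschitz bounds. ∎

The *incidence graph* of $B$ has the rows and the unknowns as vertices, and it joins row $i$ to unknown $j$ if $B_{ij}\ne0$. Its degree is at most $k$. Distances between indices refer to this graph.

**Lemma 3.** *Let every row $i$ have a release direction $v_i$ with at most $s$ non-zero entries. Then there is a grouping for which $\sigma$ and $N$ depend only on $k$ and $s$. If $\|v_i\|\le M$ and all non-zero entries of $Bv_i$ are at least one for every $i$, it satisfies the additional assumptions of Lemma 2.*

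**Proof.** Link two indices in the support of $v_i$ if they occur in a common row of $B$. Every row meets at most one connected component of this support. Replace $v_i$ by its restriction to the component which meets row $i$. Each entry of $Bv_i$ is then either unchanged or replaced by zero, and the $i$-th entry is unchanged. All assumptions are preserved, and $v_i$ is now supported within distance $2s-1$ of $i$. Hence $(v_1,\dots,v_m)$ is $\sigma$-sparse with $\sigma:=sk^{2s}$.

The matrix $(Bv_1,\dots,Bv_m)$ is $k\sigma$-sparse. By greedy coloring we can assign levels $\ell_i\le N:=(k\sigma)^2$ such that the vectors $Bv_i$ of one level have disjoint supports. For a row $l$, the indices $j$ with $(Bv_j)_l>0$ have distinct levels, and $j=l$ is among them. Put $l$ into the group $G_j$ belonging to the index of lowest level. After discarding the empty groups and their vectors, we obtain (4). ∎

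**Theorem 4.**

*(a) Let $By<0$ be solvable. If $\{y\mid By\le0\}$ is the image of a product set under an $s$-sparse map, then every row has a release direction with at most $ks^2$ non-zero entries.*

*(b) Let every row have a release direction with at most $s$ non-zero entries. Then for every $g$ there are a box $\hat K$ and a piecewise affine homeomorphism $\Phi$ of $\mathbb R^n$ with $\Phi(\hat K)=K$. Both $\Phi$ and $\Phi^{-1}$ are $c$-sparse and can be evaluated in $cn$ operations, where $c$ depends only on $k$ and $s$.*

**Proof.** For (a), apply Lemma 1 with $x=0$ and $By<0$, and take $v:=-x'$.

For (b), Lemmas 3 and 2 provide a homeomorphism $\Psi_1$ which maps $K$ onto the solution set of a subsystem $B_*y\le g_*$. They also provide a sparse right inverse $W$ of $B_*$.

We now merge a second time. Choose a maximal family of rows of $B_*$ with pairwise disjoint supports. Attach every other row of $B_*$ to a chosen row with which it shares an unknown. This yields groups of at most $k^2$ rows. For such a group $G$, the vector $v_G:=\sum_{j\in G}w_j$ has the property that $B_*v_G$ is the indicator vector of $G$. We thus have a sparse grouping of $B_*$ with one level. Lemma 2, with the chosen rows as representatives, gives a homeomorphism $\Psi_2$ which maps $K_*$ onto the solution set of a subsystem $B_{**}y\le g_{**}$.

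The rows of $B_{**}$ have disjoint supports, so the transformation of [1, Lemmas 1 and 2] applies. For each row of $B_{**}$, choose an entry of largest modulus, say in column $j$, and replace row $j$ of the identity by that row of $B_{**}$. The resulting matrix is invertible, and we denote it by $T^{-1}$. Both $T$ and $T^{-1}$ are $(k+1)$-sparse with entries bounded by $\sqrt k$. The rows of $B_{**}T$ are distinct coordinate vectors. The assertion therefore holds with
$$\hat K:=\{\hat y\mid B_{**}T\hat y\le g_{**}\},\qquad \Phi:=\Psi_1^{-1}\circ\Psi_2^{-1}\circ T. \tag{9}$$
∎

Part (a) assumes neither continuity nor injectivity. By translation, it holds equally for $K$ whenever $g$ lies in the range of $B$, and hence for every $g$ if $B$ has full row rank. The existence of a release direction within a fixed distance of a row can be tested by a linear program of bounded size. The general constant in (b) is large, and we have not tried to optimize it.

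Since homeomorphisms preserve local minimizers, Corollary 4 of [1] has the following counterpart.

**Corollary 5.** *Let $A$ be symmetric, and let $\Phi$ and $\hat K$ be as in Theorem 4(b). The piecewise quadratic function $E\circ\Phi$ has exactly one local minimizer $\hat x$ on $\hat K$, and $\Phi(\hat x)$ solves (1).*

## 3. Stability and Smoothness of the Transformation

We call a release direction $v$ *$M$-stable* if $\|v\|\le M$ and every non-zero entry of $Bv$ is at least one. The inf-sup constant of $B$ is
$$\beta:=\min_{\|\lambda\|=1}\|B^\top\lambda\|.$$
If $\beta>0$, then $B^+:=B^\top(BB^\top)^{-1}$ is a right inverse of norm $1/\beta$, which is dense in general.

Formula (7) divides by positive entries of $Bv_j$, so small entries spoil its Lipschitz constant. The next theorem shows that, for uniformly positive $\beta$, no other construction removes the need for stable directions.

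**Theorem 6.**

*(a) If the release directions in Theorem 4(b) are $M$-stable, then the Lipschitz constants of $\Phi$ and $\Phi^{-1}$ are bounded in terms of $k$, $s$ and $M$.*

*(b) Let $\beta>0$, and let $\Phi$ be an $s$-sparse bijection from a box onto $K$ such that $\Phi$ and $\Phi^{-1}$ are $\Lambda$-Lipschitz. Then every row has an $M$-stable release direction with at most $2k^3s^2$ non-zero entries, where*
$$M:=\Big(1+\frac{1+H}{\beta}\Big)^{ks(ks+1)},\qquad H:=\Lambda^2\big(1+2\sqrt{ks+1}\big). \tag{10}$$

**Proof.** By Lemmas 3 and 2, the Lipschitz constants of $\Psi_1^{\pm1}$ and $W$ are bounded. The vectors $v_G$ are therefore bounded, and the non-zero entries of $B_*v_G$ equal one. Lemma 2 then bounds the Lipschitz constants of $\Psi_2^{\pm1}$, and (a) follows from (9). Part (b) is proved in Appendix A. ∎

The gain over linear transformations depends both on the kinks in (7) and on the constraints being one-sided.

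**Theorem 7.** *Let $\beta>0$. In each of the following cases, $B$ has a right inverse with at most $ks^2$ non-zero entries in each column.*

*(a) There is an $s$-sparse homeomorphism $\Phi$ from a box onto $K$ which has an invertible derivative, relative to the box, at some point $\hat x$ with $B\Phi(\hat x)=g$.*

*(b) For some $g_1<g_2$, the set $\{y\mid g_1\le By\le g_2\}$ is the image of a product set under an $s$-sparse map.*

**Proof.** Fix a row $i$.

(a) The derivative $T$ is $s$-sparse. It maps the tangent cone $\Gamma$ of the box at $\hat x$ into $\{u\mid Bu\le0\}$. Set $u:=-B^+e_i$ and $\hat y_t:=\Phi^{-1}(\Phi(\hat x)+tu)$ for $t>0$. As $t\to0$, we have $\hat y_t\to\hat x$ and
$$tu=T(\hat y_t-\hat x)+o(\|\hat y_t-\hat x\|).$$
Since $T$ is invertible, $(\hat y_t-\hat x)/t\to T^{-1}u$, so $T^{-1}u\in\Gamma$. The cone $\Gamma$ is generated by signed coordinate vectors. Hence $u$ is a sum of multiples $u_j$ of columns of $T$ with $Bu_j\le0$. From $\sum_jBu_j=-e_i$ it follows that every $Bu_j$ is a multiple of $e_i$, and one of them is non-zero.

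(b) Let $U$ be the space of vectors supported in the set $S_i$ of Lemma 1, and suppose that $e_i\notin BU$. Then there is $\lambda\perp BU$ with $\lambda_i=1$. Choose $x$ with $(Bx)_l=(g_1)_l$ if $\lambda_l\ge0$ and $(Bx)_l=(g_2)_l$ otherwise. Choose $y$ with $By=g_2$. Lemma 1 gives $u=x'-x\in U$ with $\lambda_l(Bu)_l\ge0$ for all $l$ and $(Bu)_i>0$. This contradicts $\lambda^\top Bu=0$. ∎

## 4. Patch Relaxation Solvers

In this section we assume $\beta>0$. For a vertex $z$ of the incidence graph, let $U_R(z)$ be the space of vectors supported within distance $R$ of $z$. Let $N_R$ be the largest number of vertices in a ball of radius $R$. We call $x\in K$ *$R$-stationary* if
$$u^\top(Ax-L)\ge0\qquad\text{for all } z \text{ and all } u\in U_R(z)\text{ with } x+u\in K. \tag{11}$$
For symmetric $A$, no feasible update on a single patch can lower the energy at such a point. The block analogue of the projected Gauss–Seidel method visits the vertices $z$ cyclically and minimizes $E$ over $K\cap(x+U_R(z))$.

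**Lemma 8.** *Let $A$ be symmetric. For every starting point in $K$, this iteration is bounded and its accumulation points are $R$-stationary.*

**Proof.** A step $u$ lowers the energy by at least $\frac12u^\top Au$. Hence the iterates are bounded and the steps tend to zero. Suppose that an accumulation point $x$ violates (11) for some $z$ and $u$. Fix $t\in(0,\frac12]$ with $E(x+tu)<E(x)$. Rows active at $x$ satisfy $(Bu)_l\le0$, and all other rows are inactive at $x+tu$. Thus $x'+tu\in K$ for every $x'\in K$ close to $x$. The step at $z$ would then lower the energy by a fixed amount infinitely often, which is impossible. ∎

Exact convergence of block descent under linear constraints is known to rest on splitting feasible directions into feasible directions of small support, see [6, 11]. Part (a) below is an instance of this principle. Parts (b) and (c) describe what happens when the splitting is not available. We say that an $n\times m$ matrix has *range* $\rho$ if its $i$-th column is supported within distance $\rho$ of row $i$, for every $i$.

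**Theorem 9.** *Let $\beta>0$ and $\kappa:=\|B\|/\beta$. The matrix $A$ need not be symmetric.*

*(a) If $B$ has a right inverse of range $R-1$, then every $R$-stationary point solves (1). If the latter holds for all $L$, then $B$ has a right inverse of range $2R+1$.*

*(b) Let $V$ have range $\rho$ and satisfy $BV\ge I$. Let $R\ge2\nu+\rho+1$ with an integer $\nu\ge1$. Then every $R$-stationary point $x$ solves (1) for a load $\tilde L$ with*
$$\|\tilde L-L\|\le 4\|B\|\,\|V\|\sqrt{N_R}\,\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\nu}\,\|Ax-L\|. \tag{12}$$

*(c) Let some row have no release direction supported within distance $2R+1$ of it. Then there are a load $L$ and an $R$-stationary point $x$ with $\|Ax-L\|=1$ such that $\|\tilde L-L\|\ge\beta$ for every load $\tilde L$ for which $x$ solves (1).*

**Proof.** (a) Let $C$ be such a right inverse, and let $x,y\in K$. In
$$y-x=\sum_i\big(B(y-x)\big)_i\,Ce_i+\sum_j(y-x)_j\,(I-CB)e_j,$$
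every term is a feasible direction at $x$ and lies in some $U_R(z)$. Hence (11) implies (1).

Conversely, take $x$ with $Bx=g$. Let $\Gamma$ be the sum over $z$ of the polyhedral cones $\{u\in U_R(z)\mid Bu\le0\}$. If $-B^+e_i\notin\Gamma$, separation gives a vector $\xi$ with $\xi^\top u\ge0$ on $\Gamma$ and $\xi^\top B^+e_i>0$. For $L:=Ax-\xi$, the point $x$ is then $R$-stationary but not a solution. Thus $-B^+e_i\in\Gamma$. As in Theorem 7(a), one summand is mapped by $B$ to a non-zero multiple of $e_i$. It is supported within distance $2R+1$ of $i$.

(b) The proof is given in Appendix B.

(c) Let $i$ be this row. Take $x$ with $Bx=g$ and set $L:=Ax-B^\top e_i$. Every $u$ admitted in (11) has $(Bu)_i=0$, since otherwise $-u$ would be a release direction within distance $2R+1$ of $i$. Hence $x$ is $R$-stationary. If $x$ solves (1) for $\tilde L$, then $\tilde L=Ax+B^\top\lambda$ with $\lambda\ge0$. Therefore $\|\tilde L-L\|=\|B^\top(\lambda+e_i)\|\ge\beta$. ∎

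If $\|V\|$, $\rho$ and $1/\beta$ are bounded and $N_R$ grows polynomially, as on quasi-uniform meshes, the factor in (12) decays exponentially in $R$. If $y^\top Ay\ge\alpha\|y\|^2$ for all $y$, the distance from $x$ to the solution of (1) is at most $\|\tilde L-L\|/\alpha$.

## 5. Examples

### 5.1. Contact constraints

Let the displacement in $\mathbb R^d$ be $u_h=\sum_a u_a\phi_a$ with non-negative, locally supported basis functions, such as hat functions or B-splines. Consider the constraints
$$\int_{\Gamma_C}u_h\cdot\mathbf n\,d\mu_i\le g_i,$$
where $\mathbf n$ is the outer normal and the $\mu_i$ are non-negative measures on the contact boundary. This includes constraints at quadrature points, on element means and of standard mortar type. The constraints may be linearly dependent. Assume that the supports overlap boundedly, and that for each $a$ there is a unit vector $\mathbf n_a$ with $\mathbf n_a\cdot\mathbf n\ge c_0>0$ on $\Gamma_C\cap\operatorname{supp}\phi_a$.

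The coefficient vector $v$ of $\phi_a\mathbf n_a$ is a release direction for every row with $\int\phi_a\,d\mu_i>0$, and every non-zero row has such an index $a$. Theorem 4(b) therefore applies with $s=d$.

For hat functions on a shape regular mesh and $d\mu_i=\phi_i\,ds$, the length of row $i$ and each non-zero value $(Bv)_i$ are both comparable to the area of $\Gamma_C\cap\operatorname{supp}\phi_i$. After normalizing the rows, a fixed multiple of $v$ is $M$-stable with $M$ independent of the mesh size. Hence Theorem 6(a) applies as well.

For a flat periodic boundary in two dimensions with a uniform mesh, the normal displacements satisfy, up to scaling,
$$x_{i-1}+4x_i+x_{i+1}\le g_i,\qquad i\in\mathbb Z/n\mathbb Z.$$
A solution of $Bv=e_i$ cannot vanish at two consecutive indices, because the recurrence would then force $v=0$. It therefore has at least $n/2$ non-zero entries. By Theorem 7(a), there is no linear transformation and no diffeomorphism to a box with sparsity independent of $n$. On the other hand, let $3\mid n$. For $3\mid j$ set
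$$\hat x_j:=x_j+\max\Big\{x_{j-2}+4x_{j-1}-g_{j-1},\ \frac{x_{j-1}+x_{j+1}-g_j}{4},\ 4x_{j+1}+x_{j+2}-g_{j+1}\Big\},$$
and leave the other unknowns unchanged. The constraints become $\hat x_j\le0$ for $3\mid j$. The inverse map subtracts the same maximum.

### 5.2. Small perturbations of a box

For $|\varepsilon|\le\frac12$, consider
$$x_i+\varepsilon x_{i+1}\le0,\qquad i\in\mathbb Z/n\mathbb Z.$$
Here $k=2$, the inf-sup constant is uniformly positive, and the condition number tends to one as $\varepsilon\to0$. For $\varepsilon=0$ the feasible set is a box.

For $\varepsilon<0$, all entries of $B^{-1}$ are positive, so every release direction has $n$ non-zero entries. By Theorem 4(a), any $s$-sparse parametrization has $s\ge\sqrt{n/2}$.

For $\varepsilon>0$, the vector $e_i$ is a release direction. Hence a transformation with sparsity independent of $n$ and $\varepsilon$ exists. However, it cannot be uniformly stable. An $M$-stable direction with fewer than $n$ non-zero entries has an index $j$ with $v_{j-1}=0\ne v_j$. Row $j-1$ then gives $\varepsilon v_j\ge1$, so $M\ge1/\varepsilon$. By Theorem 6(b), for fixed $s$ and $n>16s^2$, the best possible constant $\Lambda$ tends to infinity as $\varepsilon\downarrow0$, uniformly in $n$.

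## Appendix A. Proof of Theorem 6(b)

After a translation we may assume $g=0$. Denote the box by $\hat K$, and call a coordinate *constrained* if its factor is a half-line. By invariance of domain, $\Phi$ maps interior points of $\hat K$ to interior points of $K$, where all inequalities are strict. Consequently,
$$(B\Phi(\hat y))_l<0\quad\text{if }\hat y_j<\hat g_j\text{ for all constrained } j\text{ on which }(B\Phi)_l\text{ depends}. \tag{A.1}$$
Since $0\in K$, every function $(B\Phi)_l$ depends on some constrained coordinate.

Fix a row $i$, and let $J$ be the set of constrained coordinates on which $(B\Phi)_i$ depends. Then $|J|\le ks$. If $J$ contains all constrained coordinates, then $m\le(ks)^2$, because each coordinate enters at most $ks$ of the functions $(B\Phi)_l$. In this case $B^+e_i$ has at most $km\le k^3s^2$ non-zero entries and norm at most $1/\beta\le M$, and we are done. From now on, let $j_0\notin J$ be a constrained coordinate and $J':=J\cup\{j_0\}$.

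*Step 1: a homeomorphism of $K$ which changes few unknowns.* Write $t_j:=\hat g_j-\hat y_j\ge0$ for $j\in J'$. For $b\in\mathbb R^{J'}$ consider
$$t\mapsto t+b-\big(\min_j(t_j+b_j)-\min_jt_j\big)(1,\dots,1)^\top.$$
This map preserves $\min_jt_j$, and its inverse is obtained by replacing $b$ with $-b$. Leaving the other coordinates unchanged, it defines a homeomorphism $\hat h$ of $\hat K$. Both $\hat h$ and $\hat h^{-1}$ have Lipschitz constant at most $1+2\sqrt{ks+1}$.

Let $t^0$ belong to the point $\Phi^{-1}(0)$. Choose $b_{j_0}:=0$ and $b_j:=t^0_{j_0}+1$ for $j\in J$. In the image of $t^0$, all components in $J$ exceed the component $j_0$, so they are positive. By (A.1), the homeomorphism $h:=\Phi\circ\hat h\circ\Phi^{-1}$ of $K$ satisfies
$$(Bh(0))_i<0. \tag{A.2}$$
Both $h$ and $h^{-1}$ are $H$-Lipschitz. Moreover, $h^{\pm1}(x)-x\in U$ for all $x\in K$, where $U$ is the space of vectors supported on those components of $\Phi$ which depend on $J'$. There are at most $s(ks+1)$ such components.

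*Step 2: a minimal invariant face.* For a set $G$ of rows let
$$F_G:=\{x\in K\mid (Bx)_l=0\text{ for all } l\notin G\}.$$
Call $G$ *invariant* if both $h$ and $h^{-1}$ map $F_G$ into itself. The rows which do not vanish on $U$ form an invariant set with at most $ks(ks+1)$ elements. Let $G$ be a minimal invariant subset of it. Since $0\in F_G$, (A.2) gives $i\in G$.

*Step 3: construction of the direction.* Put $c:=(1+H)/\beta$. We construct sets $G'\subset G$, growing by one row at a time, and vectors $v\in U$ with
$$Bv\ge0,\qquad (Bv)_l=0\ \ (l\notin G),\qquad (Bv)_l\ge1\ \ (l\in G'),\qquad \|v\|\le(1+c)^{|G'|}-1. \tag{A.3}$$
We start with $G'=\emptyset$ and $v=0$.

Suppose that $G'\ne G$. By minimality, $G'$ is not invariant. Hence there are $x\in F_{G'}$ and $f\in\{h,h^{-1}\}$ such that $y:=f(x)$ lies in $F_G\setminus F_{G'}$. Choose $r\in G\setminus G'$ with $\delta:=-(By)_r>0$. The points
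$$y':=y+\delta B^+e_r,\qquad x':=f^{-1}(y')$$
belong to $F_G$. They satisfy $\|y'-y\|\le\delta/\beta$ and $\|x'-x\|\le H\delta/\beta$. Therefore
$$u:=\frac{(y'-x')-(y-x)}{\delta}\in U,\qquad \|u\|\le c,\qquad Bu=e_r+\frac{Bx-Bx'}{\delta}.$$
Outside $G$, the vector $Bu$ vanishes. On $G\setminus G'$ we have $Bx=0$ and $Bx'\le0$, so $Bu\ge e_r$ there. On $G'$ its entries are at least $-c$, because the rows of $B$ have length one. It follows that $u+(1+c)v$ satisfies (A.3) for $G'\cup\{r\}$.

When $G'=G$, the vector $v$ is an $M$-stable release direction for row $i$. It has at most $s(ks+1)\le2k^3s^2$ non-zero entries. ∎

## Appendix B. Proof of Theorem 9(b)

We use polynomial approximation of the inverse as in [3]. The scaled Chebyshev polynomial $q$ of degree $\nu$ on $[\beta^2,\|B\|^2]$, normalized by $q(0)=1$, gives
$$F:=q(BB^\top),\qquad \|F\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^\nu. \tag{B.1}$$
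For $\kappa=1$ we take $q(t)=1-t/\beta^2$. Write $q(t)=1-t\,\tilde q(t)$ and set $C:=B^\top\tilde q(BB^\top)$. Then $BC=I-F$, the matrix $C$ has range $2\nu-1$, and the symmetric matrix $F$ couples only rows at distance at most $2\nu$.

Let $\xi:=Ax-L$. By (11) and Farkas' lemma, there is for every vertex $z$ a vector $\lambda^z\ge0$, supported on the rows active at $x$, such that
$$(\xi+B^\top\lambda^z)_j=0\qquad\text{for all unknowns } j\text{ within distance } R\text{ of } z. \tag{B.2}$$
For a row $l$ within distance $2\nu+1$ of $z$, we may test (B.2) with $Ve_l$. Since $BV\ge I$, this gives
$$0\le\lambda^z_l\le(BVe_l)^\top\lambda^z=-(V^\top\xi)_l. \tag{B.3}$$
Let $\eta_z$ be the norm of the restriction of $V^\top\xi$ to these rows. Each row is counted for at most $N_R$ vertices $z$, so
$$\sum_z\eta_z^2\le N_R\|V\|^2\|\xi\|^2. \tag{B.4}$$

We compare the local multipliers with $\tilde\lambda:=-C^\top\xi$. For a row $i$ within distance one of $z$, testing (B.2) with $Ce_i$ gives $\tilde\lambda_i=\lambda^z_i-(F\lambda^z)_i$. The last term involves only entries covered by (B.3). Hence the restriction of $\tilde\lambda-\lambda^z$ to the rows within distance one of $z$ has norm at most $\|F\|\eta_z$.

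Define $\lambda_i:=\lambda^i_i$. Taking for $z$ first a row $i$ and then an unknown $j$, we obtain
$$|\lambda_i-\tilde\lambda_i|\le\|F\|\,\eta_i,\qquad
|(\xi+B^\top\tilde\lambda)_j|=\big|\big(B^\top(\tilde\lambda-\lambda^j)\big)_j\big|\le\|B\|\,\|F\|\,\eta_j.$$
Together with (B.4), this yields
$$\|\xi+B^\top\lambda\|\le2\|B\|\,\|F\|\sqrt{N_R}\,\|V\|\,\|\xi\|.$$
The vector $\lambda$ is non-negative and supported on the rows active at $x$. Thus $x$ solves (1) with the load $\tilde L:=Ax+B^\top\lambda$. Since $\tilde L-L=\xi+B^\top\lambda$, (B.1) gives (12). ∎
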